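# Archimedean Copula Generators as Barriers: Limits of Newton Methods with Bounded Step Sizes on Quadratically Constrained Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Newton's method for barrier functions built from a strict Archimedean generator $\varphi$ that satisfies a differential eligibility condition. The class contains the logarithmic barrier and the Clayton generators $(t^{-\lambda}-1)/\lambda$, including Carroll's inverse barrier. Our lower bounds hold for every sequence of barrier parameters and every sequence of step sizes below a fixed cap. No neighborhood of the central path and no descent condition is imposed.

We prove three results.

1. On one fixed second-order cone problem with two variables and two constraints, the best possible convergence rate with the Clayton barrier is exactly $k^{-4-4/\lambda}$, for every choice of positive constraint weights. The logarithmic barrier attains linear convergence on this problem.
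2. For $n$ unweighted convex quadratic constraints whose central slacks lie in $[\sigma,1]$, $\sigma\le1/2$, the optimal worst-case cost of halving the barrier parameter is $\Theta(\sqrt{n\sigma|\varphi'(\sigma)|})$.
3. On well-scaled, unweighted convex quadratically constrained problems, some choice of parameters and step sizes is polynomial if and only if $\varphi$ grows at most polylogarithmically at zero. In particular, positive lower-tail dependence excludes polynomial complexity.

**Keywords:** interior-point methods, inverse barrier, Archimedean generator, Clayton copula, quadratic constraints, lower complexity bounds.

## 1 Introduction and Historical Background

Barrier methods go back to the logarithmic barrier of Frisch [8] and the inverse barrier of Carroll [5]. Fiacco and McCormick [7] gave a common convergence theory for both. Nesterov and Nemirovskii [12] later showed that the logarithmic barrier yields polynomial methods for linear, convex quadratic, and second-order cone constraints.

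Den Hertog, Roos, and Terlaky [9] analyzed the barriers $t^{-\lambda}$ in linear optimization. For fixed $\lambda>0$, their upper bounds are not polynomial in the input length. Power barriers remain in use, for example in the recent work of Azmi and De Marchi [3].

Bounibane and Bounibane [4] observed that these barriers are strict Archimedean copula generators. The logarithm generates the independence copula, and the powers generate the Clayton family. They interpret lower-tail dependence as a tunable repulsion from the boundary. Their polynomial algorithm applies the generator to scaled complementarity products, so it still aims at the logarithmic central path. Their discussion of barriers leads to a further question: which generators give an efficient Newton method when applied to the constraints themselves?

A nonpolynomial upper bound does not settle this question. Neither does a bad example for one step-size rule, since another rule might succeed. The lower bounds for interior-point methods known to us restrict the step rule or the region visited by the iterates:

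- Powell [13] treated Karmarkar's algorithm on a polygonal approximation of a disk.
- Todd and Ye [14] obtained a bound of order $n^{1/3}$ for a class of long-step primal-dual methods.
- Deza, Nematollahi, and Terlaky [6] and Mut and Terlaky [10] used redundant constraints to approach the order $\sqrt n$ for path-following methods.
- The results of [1, 2] exclude strong polynomiality for methods confined to a neighborhood of the central path.

In this paper, barrier parameters and step sizes may be chosen with full knowledge of the problem and its solution. We require only strict feasibility and a fixed cap on the step size. The main results are Theorems 6, 7, and 11. The use of a curved boundary to obstruct long steps is inspired by [13], and the repetition of constraints by [6]. The new ingredient is a set of inequalities for the Newton system that hold for all parameter choices at once.

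Each of our examples has a nonlinear constraint, and we claim no lower bound for linear optimization. Remark 8 shows why the step sizes must be capped.

The paper is arranged as follows. Section 2 defines the methods, and Section 3 the generators. Section 4 gives the short-step upper bound. Section 5 analyzes Newton steps near a parabola. Section 6 proves the lower bounds, and Section 7 relates them to tail dependence.

We write $X_+=\max\{X,0\}$ and $X_-=\max\{-X,0\}$. The relation $a\asymp b$ means $a=\Theta(b)$. The letter $C$ denotes a positive constant whose value may change.

## 2 Preliminaries

Consider the problem

$$\min\ c^Tz\quad\text{subject to}\quad g_i(z)\ge0,\qquad i=1,\dots,n. \tag{CP}$$

Each constraint is a second-order cone constraint in quadratic form. That is, $g_i=\ell_{i1}\ell_{i2}-\sum_{k\ge3}\ell_{ik}^2$ with affine functions $\ell_{ik}$, and the conditions $\ell_{i1},\ell_{i2}\ge0$ are understood. The choice $\ell_{i2}\equiv1$ gives all affine and concave quadratic functions. If every $g_i$ is concave, we call (CP) a *convex QCQP*.

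Let $\varphi:(0,\infty)\to\mathbb R$ be an eligible generator, as defined in Section 3, and put

$$f=-\varphi',\qquad h=\varphi'',\qquad w(t)=tf(t),\qquad E(t)=\frac{th(t)}{f(t)}.$$

For positive weights $\omega_i$, equal to one unless stated otherwise, define

$$B(z)=\sum_i\omega_i\varphi(g_i(z)),\qquad F_\mu(z)=\frac{c^Tz}{\mu}+B(z),\qquad H=\nabla^2B.$$

We assume that $c\ne0$, that $H$ is positive definite, and that $F_\mu$ has a strictly feasible minimizer $z(\mu)$ for each $\mu>0$. These assumptions hold in all our examples. The points $z(\mu)$ form the central path.

A *Newton step* is a solution of

$$H\Delta z=-\beta c-\alpha\nabla B,\qquad 0\le\alpha\le\bar\alpha,\quad\beta\ge0, \tag{1}$$

where the cap $\bar\alpha\ge1$ is fixed. For $\beta=\alpha/\mu$, this is the Newton step for $F_\mu$ with step size $\alpha$. For $\alpha=0$, it is an affine-scaling step of arbitrary length. All damped and backtracking rules that start from the unit step are covered by $\bar\alpha=1$.

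> **Algorithm 1: Generic Newton barrier method**
>
> Input: a strictly feasible point $z^0$ and a cap $\bar\alpha\ge1$.
>
> For $k=0,1,2,\dots$:
> 1. Choose any $\alpha\in[0,\bar\alpha]$ and $\beta\ge0$ for which the solution of (1) keeps $z^k+\Delta z$ strictly feasible.
> 2. Set $z^{k+1}=z^k+\Delta z$.

Two of our theorems allow more general directions. Put $L_i=-\log g_i$ and $W_i=\omega_iw(g_i)$. Then

$$\nabla B=\sum_iW_i\nabla L_i,\qquad H=\sum_iW_i\left[\nabla^2L_i+(E(g_i)-1)\nabla L_i\nabla L_i^T\right]. \tag{2}$$

Fix $K\ge\sup E$. A *$K$-approximate step* is a solution of

$$\sum_iW_i\left[p_i\nabla^2L_i+e_i\nabla L_i\nabla L_i^T\right]\Delta z=-\beta c-\alpha\sum_ir_iW_i\nabla L_i, \tag{3}$$

where $\alpha,\beta$ are as in (1), and $p_i,r_i\in[1/K,K]$ and $e_i\in[0,K]$ may be chosen anew at every iteration. Newton steps are $K$-approximate. For the logarithmic barrier on a convex QCQP, so is the primal part of the usual primal-dual step whenever all complementarity products lie in $[\mu/K,K\mu]$.

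A *run* is a sequence of strictly feasible points joined by steps of the stated kind.

## 3 Algebraic Properties of Eligible Generators

**Definition 1.** *A function $\varphi\in C^3(0,\infty)$ with $\varphi(1)=0$, $\varphi'(1)=-1$, and $\varphi'<0$ is an eligible generator if, for some $\kappa<\infty$,*

$$1\le-\frac{t\varphi''(t)}{\varphi'(t)}\le-\frac{t\varphi'''(t)}{\varphi''(t)}\le\kappa,\qquad t>0. \tag{4}$$

*We write $q=\sup E\le\kappa$.*

The first inequality in (4) is the exponential convexity condition of kernel-function theory. The second says that $f$ is log-convex.

**Lemma 2.** *Let $\varphi$ be eligible. For $t>0$ and $a\ge1$,*

$$a\le\frac{f(t)}{f(at)}\le a^q,\qquad 1\le\frac{h(t)}{h(at)}\le a^\kappa. \tag{5}$$

*The function $w$ is nonincreasing and $w(1)=1$. The function $\chi=f/h$ is nondecreasing and $t/q\le\chi(t)\le t$. For $0<t\le1$,*

$$\log(1/t)\le\varphi(t)\le w(t)\log(1/t),\qquad w(t)\le\varphi(t/\mathrm e). \tag{6}$$

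*Proof.* Integrating (4) gives (5), and (5) gives the monotonicity of $w$. We have $\chi(t)=t/E(t)$, and $\chi'=-1-fh'/h^2\ge0$ by (4). Finally, (6) follows from $\varphi(t)=\int_t^1w(u)\,du/u$. □

Thus the restriction of $\varphi$ to $(0,1]$ is a strict generator of the copula $\mathcal C(u,v)=\varphi^{-1}(\varphi(u)+\varphi(v))$; see [11]. The following generators are eligible.

- **Logarithmic:** $\varphi=-\log t$, with $w=1$ and $q=1$.
- **Clayton:** $\varphi_\lambda=(t^{-\lambda}-1)/\lambda$, with $w=t^{-\lambda}$ and $q=\lambda+1$.
- **Hybrid:** $(\varphi_\lambda-\log t)/2$, the normalized barrier term of the kernel in [4]. Here $w=(1+t^{-\lambda})/2$ and $q=\lambda+1$. Log-convexity of $f$ is preserved under sums.
- **Gumbel type:** $w$ proportional to $(1+\log(1+1/t))^p$, $p>0$, so that $\varphi(t)\asymp\log^{p+1}(1/t)$ near zero. The base of this power is completely monotone, hence log-convex.

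## 4 The Short-Step Upper Bound

Define

$$\|u\|_z^2=\frac{u^TH(z)u}{\min_iW_i(z)},\qquad \nu(\mu)=\frac{\sum_iW_i(z(\mu))}{\min_iW_i(z(\mu))}.$$

The next result adapts the classical short-step argument [9, 12]. It is the benchmark for our lower bounds.

**Proposition 3.** *There is $\theta\in(0,1/8]$, depending only on $\kappa$, with the following property. Suppose $\mu_0>\mu_1>\cdots$ and*

$$\int_{\mu_{k+1}}^{\mu_k}\sqrt{\nu(\mu)}\,\frac{d\mu}{\mu}\le\theta.$$

*Let $z^0=z(\mu_0)$, and obtain $z^{k+1}$ from $z^k$ by a full Newton step for $F_{\mu_{k+1}}$. Then the iterates are strictly feasible and $\|z^k-z(\mu_k)\|_{z(\mu_k)}\le\theta$.*

*Consequently, for $\mu'<\mu_0$, a point with objective value at most $c^Tz(\mu')$ can be reached in at most*

$$2+\frac1\theta\int_{\mu'}^{\mu_0}\sqrt{\nu(\mu)}\,\frac{d\mu}{\mu} \tag{7}$$

*Newton steps.*

*Proof.* Write $|u|_i^2=u^T\nabla^2L_i\,u$. Each $L_i$ is a 2-self-concordant barrier [12], so

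$$|\nabla L_i^Tu|\le\sqrt2\,|u|_i,\qquad |D^3L_i[u,v,v]|\le2|u|_i|v|_i^2.$$

Also by [12], if $|u|_i\le1/2$ at $z$, then constraint $i$ holds strictly on $[z,z+u]$, and $|u|_i$ at most doubles along this segment.

The function $\Phi(L)=\varphi(\mathrm e^{-L})$ satisfies $\Phi'=w$, $0\le\Phi''\le Cw$, and $|\Phi'''|\le Cw$. By (2) and the chain rule,

$$|u|_i\le\|u\|_z,\qquad |D\log W_i[u]|\le C|u|_i,\qquad |D^3B[u,v,v]|\le C\max_i|u|_i\;v^THv.$$

Hence, if $\|u\|_z=r\le1/2$, then $z+u$ is strictly feasible. Moreover, the ratios $W_i(z+u)/W_i(z)$ and the eigenvalues of $H(z)^{-1}H(z+u)$ lie in $[\mathrm e^{-Cr},\mathrm e^{Cr}]$.

For $z=z(\mu)+u$, the full Newton step leads to a point $z^+$ with

$$z^+-z(\mu)=H(z)^{-1}\int_0^1\left[H(z)-H(z(\mu)+tu)\right]u\,dt.$$

Therefore $\|z^+-z(\mu)\|_{z(\mu)}\le C\|u\|_{z(\mu)}^2$ whenever $\|u\|_{z(\mu)}\le1/2$.

On the central path, $\mu z'(\mu)=-H^{-1}\nabla B$. The Cauchy–Schwarz inequality and (2) give $\|\mu z'(\mu)\|_{z(\mu)}^2\le2\nu(\mu)$. The arc from $z(\mu_k)$ to $z(\mu_{k+1})$ thus has length at most $\sqrt2\theta$. For small $\theta$, the local norms along it agree within a factor $\sqrt2$. An error of at most $\theta$ becomes at most $4\theta$ after the update of $\mu$, and at most $16C\theta^2\le\theta$ after the Newton step.

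For (7), end the schedule at $\mu'$, and then take the step with $\alpha=0$ and $\|\Delta z\|_z=1/2$. This step minimizes the objective over an ellipsoid that contains $z(\mu')$. □

## 5 Newton Steps near a Curved Boundary

For $M>0$ and $j\in\{0,1\}$, consider

$$\min\ y\quad\text{subject to}\quad g_0=M(y-x^2)\ge0,\qquad g_1=xy^j\ge0. \tag{8}$$

In both cases, the feasible set is $\{x\ge0,\ y\ge x^2\}$ and the optimal value is zero. The second constraint may be repeated. In that case $W_1$ denotes the total over its copies, and $p_1,e_1,r_1$ denote the averages of their coefficients in (3).

### 5.1 The Scaled Newton System

Define

$$d=y-x^2,\qquad \rho=\frac d{x^2},\qquad Q=\frac{W_0}{\rho W_1},$$

and the relative changes

$$X=\frac{\Delta x}x,\qquad Y=\frac{\Delta y}y,\qquad A=\frac{\Delta y-2x\Delta x}d.$$

They satisfy

$$(1+\rho)Y=2X+\rho A. \tag{9}$$

In these variables, the differentials of $L_0$ and $L_1$ are $-A$ and $-(X+jY)$. Their Hessian forms are $A^2+2X^2/\rho$ and $X^2+jY^2$. Put

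$$m=\alpha r_0-(p_0+e_0)A,\qquad b=\frac{\beta y}{W_1}\ge0.$$

Multiplying the $y$-equation of (3) by $y/W_1$ and the $x$-equation by $x/W_1$ gives

$$j\left[p_1Y+e_1(X+Y)-\alpha r_1\right]+b=(1+\rho)Qm, \tag{10}$$

$$(p_1+e_1+2p_0Q)X+je_1Y=\alpha r_1-2Qm. \tag{11}$$

For $j=1$, subtraction gives

$$p_1(Y-X)+b=(3+\rho)Qm+2p_0QX. \tag{12}$$

At a central point the full Newton step vanishes, so (11) gives $Q=1/2$.

Define the constants

$$P=6K^4,\qquad Q_0=\frac1{48K^6},\qquad \Lambda=\frac{24K^2\bar\alpha}{Q_0}.$$

**Lemma 4.** *Every $K$-approximate step for (8) has the following properties.*

*(a) If $(1+\rho)Q\le Q_0$, then $A\le PX$.*

*(b) If $(1+\rho)Q>Q_0$, then $A\le2K^2\alpha/Q_0$.*

*Proof.* If $j=0$, then (10) gives $m\ge0$, so

$$A\le K^2\alpha\qquad(j=0). \tag{13}$$

(a) Suppose that $A>PX$. Then $m\le K\alpha+2KPX_-$. Since $Q\le1/(8K^2P)$, the right-hand side of (11) is at least $(\alpha-X_-)/(2K)$. The coefficient of $X$ in (11) lies in $[1/K,3K]$. Hence

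$$3KX_++je_1Y\ge\frac{\alpha+X_-}{2K}. \tag{14}$$

If $j=0$, this forces $X\ge0$ and $\alpha\le6K^2X$. Then (13) gives $A\le PX$, a contradiction.

Let $j=1$. If $X<0$, then (14) gives $Y>0$. If $X\ge0$, then $A>2X$, and (9) gives $Y>2X$. In both cases $Y>2X_+$. By (9) we have $A>0$, so $m\le K\alpha$. By (14) we have $\alpha\le5K^2Y$. The left-hand side of (12) is at least $Y/(2K)$, whereas its right-hand side is at most

$$15K^3Q_0Y+KQ_0Y\le\frac{Y}{3K^3}.$$

This is again a contradiction.

(b) By (13), we may assume $j=1$ and $A>K^2\alpha$. Then $A>0$ and $m<0$. Equation (11) shows that $X>0$ or $Y>0$. If $X\le0<Y$, the two sides of (12) have opposite signs. Thus $X>0$, and (9) gives $Y>0$. Now (10) implies $(1+\rho)Qm\ge-\alpha r_1$, so $-m\le K\alpha/Q_0$. Therefore

$$A=\frac{\alpha r_0-m}{p_0+e_0}\le K^2\alpha\left(1+\frac1{Q_0}\right)\le\frac{2K^2\alpha}{Q_0}.\qquad\square$$

### 5.2 Trapping in a Boundary Layer

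Join consecutive iterates by line segments. At a point of the resulting polygonal path, let $\underline x$ be the smallest value of $x$ attained so far. Let $\underline x_k$ be its value at $z^k$.

Since $d=y-x^2$, we have the following *chord inequality*: if $x$ changes by $\ell$ along a feasible segment, then $d\ge\ell^2/4$ at its midpoint.

**Lemma 5.** *Let $0\le\gamma\le1$ and $\tau>0$. Consider a run of $K$-approximate steps for (8) in which each of $z^0,\dots,z^{N-1}$ satisfies*

$$(1+\rho)Q\le Q_0\qquad\text{or}\qquad\rho\le\tau x^\gamma\le\frac1\Lambda. \tag{15}$$

*Then, at every point of the polygonal path up to $z^N$,*

$$\frac d{x^P}\le\max\left\{\frac{d_0}{x_0^P},\ \Lambda\tau\,\underline x^{\,2+\gamma-P}\right\}. \tag{16}$$

*If $k<N$ and the second term attains the maximum at $z^k$, then*

$$\underline x_{k+1}\ge\underline x_k-2\sqrt{\Lambda\tau}\;\underline x_k^{\,1+\gamma/2}. \tag{17}$$

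*Proof.* The right-hand side of (16) is nondecreasing along the path, because $P>2+\gamma$. Along one step, for $0\le t\le1$,

$$x(t)=x(1+tX),\qquad d(t)=d(1+tA)-t^2x^2X^2.$$

If $(1+\rho)Q\le Q_0$, then Lemma 4(a) and Bernoulli's inequality give

$$d(t)\le d(1+tPX)\le d(1+tX)^P.$$

Hence $d(t)/x(t)^P\le d/x^P$, and (16) is preserved.

Otherwise, Lemma 4(b) gives $1+A_+\le\Lambda/8$. Feasibility and (15) give $X^2<\rho(1+A)\le1/8$, so $x(t)\ge x/2$. Consequently,

$$d(t)\le\frac\Lambda8\,\tau x^{2+\gamma}\le\Lambda\tau\,x(t)^{2+\gamma},$$

which also implies (16).

For (17), suppose that the step lowers $\underline x$. Consider the part of the step on which $x$ decreases from $\underline x_k$ to $\underline x_{k+1}$. There $x=\underline x$, so (16) gives $d\le\Lambda\tau\,\underline x_k^{\,2+\gamma}$. The chord inequality yields (17). □

## 6 Complexity Analysis

### 6.1 The Optimal Convergence Rate on a Fixed Problem

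Consider the second-order cone problem

$$\min\ y\quad\text{subject to}\quad y-x^2\ge0,\qquad xy\ge0\quad(x,y\ge0). \tag{18}$$

For Carroll's barrier, $F_\mu$ is, up to an additive constant, the convex function

$$\frac y\mu+\frac{\omega_0}{y-x^2}+\frac{\omega_1}{xy}.$$

**Theorem 6.** *Let $\varphi$ be eligible with $w(t)\asymp t^{-\lambda}$ on $(0,1]$ for some $\lambda>0$, as holds for the Clayton and hybrid generators. Fix any weights $\omega_0,\omega_1>0$.*

*(a) There is $c_0>0$, depending only on $\varphi$, the weights, $K$, and $\bar\alpha$, such that every run of $K$-approximate steps for (18) with $y_k\to0$, from any strictly feasible point, satisfies*

$$\liminf_{k\to\infty}\ k^{4+4/\lambda}\,y_k\ge c_0.$$

*(b) Some run of full Newton steps satisfies $y_k=\mathcal O(k^{-4-4/\lambda})$.*

*In contrast, for $\varphi=-\log t$, some run of full Newton steps for (18) converges linearly.*

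*Proof.* Put $\gamma=\lambda/(\lambda+1)$, so that $4/\gamma=4+4/\lambda$. For $y\le1$,

$$\frac{W_0}{W_1}\asymp\left(\frac{xy}d\right)^\lambda=x^\lambda\left(1+\frac1\rho\right)^\lambda. \tag{19}$$

(a) By (19), $(1+\rho)Q\le Cx^\lambda(1+1/\rho)^{\lambda+1}$. Choose $\tau$ with $C(2/\tau)^{\lambda+1}\le Q_0$. After discarding finitely many iterates, we may assume that all iterates satisfy $y\le1$ and $\tau x^\gamma\le1/\Lambda$.

If $\rho>\tau x^\gamma$, then $1+1/\rho\le2/(\tau x^\gamma)$, and hence $(1+\rho)Q\le Q_0$. Thus (15) holds at every iterate.

Since $\underline x_k\to0$, the second term in (16) eventually dominates, so (17) holds for all large $k$. Put $U_k=\underline x_k^{-\gamma/2}$. For large $k$,

$$U_{k+1}\le U_k\left(1-\frac{2\sqrt{\Lambda\tau}}{U_k}\right)^{-\gamma/2}\le U_k+4\sqrt{\Lambda\tau}.$$

Hence $\limsup U_k/k\le4\sqrt{\Lambda\tau}$. The claim follows from $y_k>x_k^2\ge U_k^{-4/\gamma}$.

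(b) On the central path, (10) and (11) give

$$\rho=\frac{2W_0}{W_1},\qquad \frac y\mu=\frac{3+\rho}2\,W_1. \tag{20}$$

We have $B\ge-C(\log y)_+$, because $\varphi(t)\ge-(\log t)_+$. Comparing the value of $F_\mu$ at $z(\mu)$ with its values at fixed strictly feasible points therefore shows that $y(\mu)\to0$ as $\mu\to0$. For small $\mu$, (19) and (20) then yield

$$\rho\asymp x^\gamma,\qquad y\asymp x^2,\qquad \mu\asymp x^{2+3\lambda},\qquad \nu\asymp x^{-\gamma}.$$

Choose the schedule in Proposition 3 with each integral equal to $\theta$. Then $k\asymp x(\mu_k)^{-\gamma/2}$, so $y(\mu_k)\asymp k^{-4/\gamma}$. The Hessian form of $L_1$ is $X^2+Y^2$, so Proposition 3 also gives $|y_k/y(\mu_k)-1|\le\theta$.

For the logarithmic barrier, $W_0$, $W_1$, and $\nu$ are constant, and (20) shows that $y(\mu)$ is proportional to $\mu$. The same schedule then converges linearly. □

Rescaling a constraint of a Clayton barrier amounts to changing its weight. Hence no fixed rescaling of the constraints in (18) restores linear convergence.

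### 6.2 Optimality of the Short-Step Bound

The function $xy$ in (18) is not concave. The remaining examples are convex QCQPs with unit weights and a single nonlinear constraint.

By *halving the barrier parameter* we mean starting at $z(\mu_0)$ and reaching any strictly feasible point with objective value at most $c^Tz(\mu_0/2)$.

**Theorem 7.** *Let $\varphi$ be eligible, $n\ge2$, and $0<\sigma\le1/2$.*

*(a) If $g_i(z(\mu))\in[\sigma,1]$ for all $i$ and all $\mu\in[\mu_0/2,\mu_0]$, then $\mathcal O(\sqrt{nw(\sigma)})$ Newton steps suffice to halve the barrier parameter.*

*(b) There is a convex QCQP with two variables and $n$ constraints, satisfying the hypothesis of (a), on which every run of $K$-approximate steps needs*

$$\Omega\left(\sqrt{nw(\sigma)/\bar\alpha}\right)$$

*steps to halve the barrier parameter. The constants in (a) and (b) depend only on $\kappa$ and $K$.*

*(c) Let $\varphi=-\log t$, and fix $K$ and $\bar\alpha$. For every sufficiently large $n$, there are a convex QCQP with two variables and $n$ constraints and a central starting point with the following property. For all $0<\varepsilon\le1/2$, the least number of $K$-approximate steps needed to reach objective error $\varepsilon$ is $\Theta(\sqrt n\log(1/\varepsilon))$.*

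*Proof.* (a) We have $\nu\le nw(\sigma)$, so (7) applies.

(b) Take (8) with $j=0$ and $n-1$ copies of $x\ge0$. The central path is given by

$$Mf(Md)=\frac1\mu,\qquad (n-1)f(x)=\frac{2x}\mu.$$

Choose

$$x_0=2\sigma,\qquad \mu_0=\frac{2x_0}{(n-1)f(x_0)},\qquad M=\frac1{\mu_0}.$$

At $z(\mu_0)$ we then have $x=x_0$, $Md=1$, and

$$\rho_0=\frac2{(n-1)w(x_0)}\asymp\frac1{nw(\sigma)}.$$

Both slacks decrease as $\mu$ decreases. By (5), at $\mu_0/2$ they satisfy $Md\ge1/2$ and $2^{-1/2}\le x/x_0\le2^{-1/(q+1)}$. Thus the hypothesis of (a) holds.

At least one step is needed, so we may assume that $\bar\alpha\rho_0$ is smaller than any prescribed constant depending on $\kappa$ and $K$. The final point of the run then satisfies

$$x^2<y\le\left(2^{-2/(q+1)}+\rho_0\right)x_0^2\le2^{-2/(q+2)}x_0^2.$$

So the run must leave the interval $I=[2^{-1/(q+2)}x_0,\ 2x_0]\subset[x_0/2,2x_0]$.

Put $\tau=2^q\rho_0/Q_0$. Then $4\rho_0\le\tau\le1/\Lambda$. If $x\in I$ and $\rho\ge\tau$, then $Md\ge1$, so $W_0\le1$. Also $W_1\ge2^{2-q}/\rho_0$ by (5). Hence

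$$(1+\rho)Q\le\frac2\tau\,2^{q-2}\rho_0\le Q_0.$$

Thus (15) holds with $\gamma=0$ at every iterate with $x\in I$.

Until the polygonal path first leaves $I$, inequality (16) gives $d\le4^P\Lambda\tau x_0^2$. By the chord inequality, each segment of this part of the path changes $x$ by at most $C\sqrt{\bar\alpha\rho_0}\,x_0$. Leaving $I$ through either endpoint therefore takes $\Omega((\bar\alpha\rho_0)^{-1/2})$ steps.

(c) Use the same problem with $M=1$, and start at the central point with $x_0=1$. Now $W_0=1$, $W_1=n-1$, and $\rho_0=2/(n-1)$. Put $\tau=\rho_0/Q_0$, and let $n$ be so large that $\Lambda\tau\le1/16$. Then (15) holds with $\gamma=0$ at every strictly feasible point. By (17),

$$y_k>\underline x_k^2\ge\left(1-2\sqrt{\Lambda\tau}\right)^{2k}\ge\exp\left(-8k\sqrt{\Lambda\tau}\right).$$

This proves the lower bound. The upper bound follows from (7), because $\nu=n$ and $y(\mu)=(n+1)\mu/2$. □

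**Remark 8.** The cap on $\alpha$ cannot be removed from Theorem 7. Consider exact Newton steps with $j=0$, and write $E_i=E(g_i)$.

From a central point with $\rho<1$, a step with $\alpha=0$ has $A<0$ and $X<0$. It can approach the parabola arbitrarily closely while $x\ge(1-\sqrt\rho)x_0$. It therefore reaches a point with $Q>1/2$ and $\rho<1$.

At such a point, the displacement to the optimal solution has $X=-1$ and $A=(1-\rho)/\rho$. It solves (10) and (11) with

$$\alpha=\frac{E_1+2Q+2QE_0A}{2Q-1}>E_0A,\qquad b=(1+\rho)Q(\alpha-E_0A)>0.$$

Hence two uncapped steps reach any prescribed accuracy.

### 6.3 Well-Scaled Problems

The example of Theorem 7(b) may start with slacks of very different sizes. We now show that the difficulty can also develop from a balanced start.

A convex QCQP is *well scaled* if:

- its feasible set is compact;
- all $g_i\le1$ on the feasible set;
- the objective varies by at most one on the feasible set;
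- some point $\bar z$ has $g_i(\bar z)\ge1/4$ for all $i$.

**Lemma 9.** *For a well-scaled problem and $0<\varepsilon\le1/2$, objective error $\varepsilon$ can be reached from $z(1)$ in*

$$\mathcal O\left(\sqrt{n\,w(\varepsilon/n)}\,\log(n/\varepsilon)\right)$$

*Newton steps.*

*Proof.* For $\mu\le1$, put $g_i=g_i(z(\mu))$ and $\pi_i=\mu f(g_i)$. Since $c=\sum_i\pi_i\nabla g_i$, concavity gives

$$\sum_i\pi_i\left(g_i(\bar z)-g_i\right)\le c^T(\bar z-z(\mu))\le1.$$

If $g_i\ge1/8$, then $\pi_i\le8^q$ and the corresponding term is at least $-8^q$. Every other term is at least $\pi_i/8$. Hence $\sum_i\pi_i\le C_1n$ for a constant $C_1\ge1$.

Put $t=\varepsilon/(2C_1n)$ and $\mu'=1/f(t)$. For $\mu'\le\mu\le1$, separating the indices with $g_i\ge t$ from the others gives

$$\nu(\mu)\le\sum_iw(g_i)\le nw(t)+\frac{tC_1n}{\mu'}\le2C_1nw(t).$$

The duality gap at $z(\mu')$ is $\mu'\sum_iw(g_i)\le\varepsilon$. Since $\log(1/\mu')\le q\log(1/t)$, the claim follows from (5) and (7). □

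**Theorem 10.** *Fix an eligible generator and a cap $\bar\alpha$. There is an integer $n$ with the following property. For every sufficiently small $\varepsilon$, there is a well-scaled problem with three variables and $n$ constraints, only one of them nonlinear, on which every run of Newton steps from $z(1)$ needs*

$$\Omega\left(w(\varepsilon)^{1/(2q+1)}\right)$$

*steps to reach objective error $\varepsilon$.*

*Proof.* Constants in this proof may depend on $\varphi$ and $\bar\alpha$. Put $h_*=h(1/4)\ge1$ and $J=\lceil(4\bar\alpha)^q\rceil+1$. Fix a positive rational $\zeta\le1/(16h_*(1+3^\kappa))$. Put $\delta=2\varepsilon/\zeta$, and assume $\delta\le1/(8h_*)$.

In the variables $(s,x,y)$, abbreviate

$$v=2-x,\qquad u=s+\delta v,\qquad g=y-\zeta v^2.$$

The problem is to minimize $s+\delta y$ subject to

$$s\ge0,\quad u\ge0,\quad 1-u\ge0,\quad g\ge0,\quad 1-y\ge0,\quad x\ge0,\quad 1-x\ge0, \tag{21}$$

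where the last constraint is repeated $J$ times. It is well scaled with $\bar z=(1/4,1/2,1/2)$, and its optimal value is $\zeta\delta$. If $x\le3/4$, the objective error is at least $9\zeta\delta/16>\varepsilon$. A successful run must therefore reach $x>3/4$.

*Step 1: the Newton equations.* For each constraint, put

$$m_{g_i}=\alpha f(g_i)-h(g_i)\nabla g_i^T\Delta z.$$

Write $\xi=\Delta x$, $U=m_u-m_{1-u}$, and $V=Jm_{1-x}-m_x$. System (1) becomes

$$m_s+U=\beta,\qquad m_g-m_{1-y}=\beta\delta,\qquad \delta U+V+2\zeta f(g)\xi=2\zeta v\,m_g. \tag{22}$$

We consider only steps with $\xi\ge0$. Feasibility gives $\xi<1$.

Put $a=h(s)$, $a'=h(u)+h(1-u)$, $\vartheta=a'/(a+a')$, and $S=aa'/(a+a')$. Eliminating $\Delta s$ from the first equation of (22) gives

$$U=\vartheta\beta+S(\delta\xi+\alpha D),\qquad D=\frac{f(u)-f(1-u)}{a'}-\chi(s).$$

Since $\chi(s)\le\chi(u)$,

$$a'D\ge-\left(\chi(u)+\chi(1-u)\right)h(1-u)\ge-h(1-u).$$

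One of $s$ and $1-u$ is at least $1/4$. Hence $SD\ge-\min\{h(s),h(1-u)\}\ge-h_*$, and

$$U\ge\vartheta\beta+S\delta\xi-h_*\alpha. \tag{23}$$

Put $h_1=h(g)$ and $h_2=h(1-y)$. Eliminating $\Delta y$ from the second equation of (22) gives

$$m_g=\frac{h_1}{h_1+h_2}\,\beta\delta+\frac{h_1h_2}{h_1+h_2}\left[\alpha\chi(g)+\alpha\chi(1-y)-2\zeta v\xi\right].$$

Since $1/2\le g+(1-y)\le1$, we obtain

$$-h_*\le m_g\le\beta\delta+h_*\alpha. \tag{24}$$

Finally, Lemma 2 gives

$$V\ge\alpha J+f(x)\left(\frac\xi x-\alpha\right). \tag{25}$$

*Step 2: the starting point.* At $z(1)$, these relations hold with $\alpha=\beta=1$ and $\Delta z=0$. They give $V\le4\zeta(\delta+h_*)+\delta h_*<1$. If $x\ge1/4$, then (25) would give $V\ge1$. Thus the run starts with $x<1/4$.

*Step 3: progress requires $s<\delta$.* Consider a step with $x+\xi>\max\{x,1/2\}$. If $x\ge1/(4\bar\alpha)$, then $f(x)\le J-1$. Otherwise $\xi>1/4$ and $\xi/x>\bar\alpha$. In both cases, (25) gives $V\ge\alpha$. Combining this with (22) and (23), we obtain

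$$\vartheta\beta\delta+S\delta^2\xi+\frac\alpha2\le2\zeta v\,m_g. \tag{26}$$

If $s\ge\delta$, then $u\le3s$, so $\vartheta\ge1/(1+3^\kappa)\ge4\zeta$. By (24), the right-hand side of (26) is then at most $\vartheta\beta\delta+\alpha/2$. This contradicts $\xi>0$. Hence $s<\delta$.

*Step 4: progress is small.* We now have $s,u\le3\delta$, so

$$S\delta^2\ge\frac{\delta^2h(3\delta)}2\ge\frac{w(3\delta)}{18}.$$

Feasibility of the new point means that

$$\zeta\xi^2<g+\nabla g^T\Delta z. \tag{27}$$

In particular, $m_g\le(\bar\alpha+q)f(g)\le Cg^{-q}$. Thus (26) yields $w(3\delta)\,\xi\le Cg^{-q}$.

On the other hand, (24) and $h(g)\ge g^{-2}$ give

$$\nabla g^T\Delta z=\frac{\alpha f(g)-m_g}{h(g)}\le\bar\alpha g+h_*g^2.$$

Thus (27) yields $\xi^2\le Cg$. Eliminating $g$ and using (5), we obtain

$$\xi^{2q+1}\le\frac C{w(\varepsilon)}.$$

So $\max\{x,1/2\}$ increases by at most $Cw(\varepsilon)^{-1/(2q+1)}$ in any step. It starts at $1/2$ and must exceed $3/4$. □

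For the Clayton and hybrid generators, the bound is $\Omega(\varepsilon^{-\lambda/(2\lambda+3)})$. For Carroll's barrier it is $\Omega(\varepsilon^{-1/5})$. If $\varepsilon$ is a power of two, the data of (21) have $\mathcal O(\log(1/\varepsilon))$ bits, so these bounds are exponential in the input length.

## 7 From Tail Dependence to Iteration Complexity

Fix a cap $\bar\alpha\ge1$. Call $\varphi$ *polynomial* if there is a polynomial $\Pi$ such that, for every well-scaled problem and every $0<\varepsilon\le1/2$, some run of Algorithm 1 from $z(1)$ reaches objective error $\varepsilon$ within $\Pi(n,\log(1/\varepsilon))$ steps.

**Theorem 11.** *An eligible generator is polynomial if and only if*

$$\varphi(t)=\mathcal O\left(\log^p(1/t)\right)\qquad(t\downarrow0)$$

*for some $p$. In particular, it is not polynomial if its copula has a positive lower-tail dependence coefficient $\lambda_L=\lim_{u\downarrow0}\mathcal C(u,u)/u$.*

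*Proof.* By (6), $\varphi$ has at most polylogarithmic growth at zero if and only if $w$ does. Sufficiency follows from Lemma 9. Necessity follows from Theorem 10, in which $n$ does not depend on $\varepsilon$.

Suppose that $\lambda_L>0$, and put $u_k=\varphi^{-1}(2^k)$. For large $k$,

$$u_{k+1}=\mathcal C(u_k,u_k)\ge\frac{\lambda_L}2\,u_k.$$

Hence $\log(1/u_k)=\mathcal O(k)$, while $\varphi(u_k)=2^k$. The growth of $\varphi$ is therefore not polylogarithmic. □

Table 1 collects the consequences for the generators of Section 3.

**Table 1:** Complexity under the best choice of barrier parameters and capped step sizes.

| Generator | $\lambda_L$ | Worst-case cost of halving $\mu$, central slacks in $[\sigma,1]$ | Polynomial |
|---|---|---|---|
| Logarithmic | $0$ | $\Theta(\sqrt n)$ | yes |
| Gumbel type | $0$ | $\Theta(\sqrt n\,\log^{p/2}(1/\sigma))$ | yes |
| Clayton | $2^{-1/\lambda}$ | $\Theta(\sqrt n\,\sigma^{-\lambda/2})$ | no |
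| Hybrid | $2^{-1/\lambda}$ | $\Theta(\sqrt n\,\sigma^{-\lambda/2})$ | no |

For the last two families, the exponent in Theorem 6 equals $4\log_2(2/\lambda_L)$. Stronger tail dependence thus gives a slower optimal rate on (18).

Equation (2) explains this effect. A generator acts as a logarithmic barrier with weights $w(g_i)$. If $w$ grows like a power, the smallest slacks outweigh the others, and the iterates are pressed against a curved constraint of relatively small weight. The algorithm of [4] avoids this imbalance because it evaluates the generator at $\sqrt{x_is_i/\mu}$, which equals one for every $i$ on the central path. Its polynomial bound is therefore consistent with our results.

## Conclusion

For eligible generators, we have characterized when some choice of barrier parameters and capped step sizes makes the Newton barrier method polynomial on well-scaled convex QCQPs. The condition is polylogarithmic growth at zero, which excludes Carroll's barrier and every Clayton generator. We have also shown that the short-step bound for halving the barrier parameter is optimal in the worst case over all such choices. On a fixed second-order cone problem, we determined the exact best convergence rate of the Clayton barrier.

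One quantitative gap remains. For the Clayton barrier on well-scaled problems, we have shown only that the optimal exponent of $1/\varepsilon$ lies between $\lambda/(2\lambda+3)$ and $\lambda/2$.
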